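# Limits of Parameter Estimation for the Student's *t* Random Walk with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu, Kumar, and Palomar proposed a stochastic EM algorithm for maximum likelihood (ML) estimation of the Student's $t$ autoregressive (AR) model from incomplete data. In this paper, we determine how many values can be missing before every estimator fails. We treat the random walk case of their model, with the degrees of freedom $\nu$ in a compact subinterval of $(2,\infty)$ and a missing pattern independent of the series. For every pattern, we prove a finite-sample lower bound for estimating $\nu$ and show that the ML estimator matches it up to constants. If $N$ equally spaced values out of $T$ are kept, consistent estimation is possible exactly when $N\gg T^{1-2/\nu}\log T$ for $\nu<6$, and $N\gg T^{2/3}$ for $\nu\ge6$. Under random deletion, the transition moves to $\nu=4$, and $T^{1/2}$ replaces $T^{2/3}$. We also find the exact asymptotics of the Fisher information across a long gap. Finally, with exact E steps and the recommended initialization and step sizes, the recursion of Liu et al. needs a number of iterations exponential in $T/N$.

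**Index Terms**—AR model, heavy tails, missing values, random walk, Fisher information, minimax lower bound

## I. Introduction

Heavy tails and missing values often occur in the same time series. The log-price of a rarely traded asset, for instance, makes occasional large moves and is recorded only when a trade takes place. A standard model for such data is

$$y_t=\varphi_0+\varphi_1y_{t-1}+\varepsilon_t,\qquad \varepsilon_t\overset{i.i.d.}{\sim}t(0,\sigma^2,\nu).\tag{1}$$

Liu, Kumar, and Palomar [1] formulated ML estimation of (1) from incomplete data and addressed it with a stochastic approximation EM (SAEM) algorithm. Their convergence theorem assumes a bounded parameter set with $\nu>2$, and their simulations show good accuracy with up to 40% of the values deleted. The method was later extended to vector series [2].

These works leave open how far the missing percentage can be raised, and whether another estimator could go further than ML. We answer both questions for the random walk $\varphi_1=1$, one of the particular cases in [1, Sec. IV-C]. There, a gap reveals only the sum of the innovations inside it, and the central limit theorem gradually removes $\nu$ from the law of that sum.

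Efficient inference on $\nu$ from complete data is studied in [3]. For finely sampled Student–Lévy models, $\nu$ is estimated from unit-time residuals in [4]. Information loss under sparse sampling was analyzed for compound Poisson processes by Duval and Hoffmann [5] and by Duval [6], who showed that consistent estimation can become impossible.

The closest result is due to Bobkov, Chistyakov, and Götze [7]. For a standardized sum of $n$ symmetric variables with bounded density and a finite moment of order $s\in[2,6)$, they bound the relative entropy to the Gaussian law by $o((n\log n)^{1-s/2})$. With six moments, they obtain a leading term proportional to $n^{-2}$. Their theorem thus shows the role of the sixth moment. It also implies the impossibility half of our threshold for equal spacing, exactly for $\nu>6$ and up to an arbitrarily small power of $T$ otherwise. It does not give the separation between two nearby values of $\nu$, or an estimator.

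Our contributions, all for $\varphi_1=1$ and $\nu$ in a compact subinterval of $(2,\infty)$, are the following.

1. We compute the asymptotic Fisher information about $\nu$ in a sum of $n$ innovations, including the constant.
2. We give an explicit divergence that controls the estimation error for every missing pattern. It limits all estimators, even those given the drift and the variance. The ML estimator attains the limit, up to constants, without knowing either.
3. We prove an iteration lower bound for the recursion of [1] with exact E steps. It applies even when the ML estimator is consistent.

The statistical lower bounds also constrain estimators for the full model (1), since its parameter set contains $\varphi_1=1$.

Section II sets up the problem, and Section III studies a single increment. Section IV gives the estimation limits, Section V the iteration bound, and Section VI the conclusions. The longer proofs are in the appendices.

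## II. Problem Formulation

Let $y_0,\dots,y_T$ follow (1) with $\varphi_1=1$. The series is observed at times $0=t_0<\dots<t_N=T$, with $N\ge2$. These times are deterministic, or independent of the series, in which case we condition on them. The $i$-th *span* is $n_i=t_i-t_{i-1}$. The increments $\Delta_i=y_{t_i}-y_{t_{i-1}}$ are independent.

Fix $\mathcal V=[\nu_-,\nu_+]\subset(2,\infty)$. We replace $\sigma^2$ by the innovation variance $v=\nu\sigma^2/(\nu-2)$ and write

$$\boldsymbol\theta=(\varphi_0,v,\nu)\in\Theta=\mathbb R\times(0,\infty)\times\mathcal V .$$

Let $p_{n,\nu}$ be the density of $(\varepsilon_1+\dots+\varepsilon_n)/\sqrt{nv}$. Given $y_0$, the observed data log-likelihood is

$$l(\boldsymbol\theta)=\sum_{i=1}^N\log\left[\frac1{\sqrt{n_iv}}\,p_{n_i,\nu}\!\left(\frac{\Delta_i-n_i\varphi_0}{\sqrt{n_iv}}\right)\right].\tag{2}$$

The ML estimator $\hat{\boldsymbol\theta}$ is any measurable maximizer of (2) over $\Theta$.

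The positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the constants in $\lesssim$, $\asymp$, $O(\cdot)$ depend only on $\mathcal V$. We write $x\gg y$ for $x/y\to\infty$. Define

$$\ell_n=\log(3n),\quad b_n(\nu)=n^{1-\nu/2},\quad a_n(\nu)=b_n(\nu)\,\ell_n^{-\nu/2},\quad w_n(\nu)=n^{-2}+a_n(\nu).$$

We omit $n$ and $\nu$ when they are clear. The quantity $a_n$ is the order of the probability that one innovation is large enough to stand out from the sum. The term $n^{-2}$ comes from the kurtosis that survives summation. Set

$$d_n(\nu,\nu')=\frac{(\nu-\nu')^2}{n^2}+\left(\sqrt{a_n(\nu)}-\sqrt{a_n(\nu')}\right)^2 .$$

Since $-\partial_\nu\log a_n=\tfrac12\log(n\ell_n)\asymp\ell_n$, for $\delta\ge0$ we have

$$d_n(\nu,\nu+\delta)\asymp\delta^2n^{-2}+a_n(\nu)\min(1,\delta^2\ell_n^2).\tag{3}$$

The missing pattern enters our estimation bounds through a divergence and an effective sample size:

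$$D(\nu,\nu')=\sum_{i=1}^Nd_{n_i}(\nu,\nu'),\qquad M(\nu)=\sum_{i=1}^Nw_{n_i}(\nu).\tag{4}$$

For two laws, let $A(P,Q)=\int\sqrt{dP\,dQ}$ be their affinity and $h=\sqrt{1-A}$ their Hellinger distance. We use three standard facts [9, Ch. 2]. The affinity is multiplicative over independent observations. For any event $E$, both $|P(E)-Q(E)|$ and $|\sqrt{P(E)}-\sqrt{Q(E)}|$ are at most $\sqrt2h$. The two error probabilities of any test of $P$ against $Q$ sum to at least $A^2/2$.

## III. Information in One Increment

A sum of heavy-tailed variables with finite variance behaves like a Gaussian variable plus an occasional large jump [8]. We need a version of this principle that can be differentiated in $\nu$. Let $g$ be the standard Gaussian density, and put

$$\kappa(\nu)=\frac6{\nu-4}\quad(\nu>4),\qquad C_\nu=\frac{\Gamma(\frac{\nu+1}2)(\nu-2)^{\nu/2}}{\sqrt\pi\,\Gamma(\frac\nu2)} .$$

**Lemma 1.** *There is $n_0$ such that, for $n\ge n_0$, $p_{n,\nu}=G+B$, where $G$ and $B$ are even functions satisfying (a) and (b) for $x\ge0$, uniformly in $\nu\in\mathcal V$.*

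*(a) For $x\le\ell$, $G=g\,(1+R)$ with $|R|+|\partial_\nu R|\lesssim\sqrt w\,(1+x)^4$. If also $\nu\ge5$, then*

$$\partial_\nu R=\frac{\kappa'(\nu)}{24n}(x^4-6x^2+3)+o(n^{-1})(1+x)^8 .$$

*For $x>\ell$, $|G|+|\partial_\nu G|\lesssim e^{-\ell x/2}$.*

*(b) $B\ge0\ge\partial_\nu B$. For $x\le1$, $B\lesssim b$ and $|\partial_\nu B|\lesssim b\ell$. For $x\ge1$,*

$$B\asymp bx^{-\nu-1},\qquad-\partial_\nu B=B\left(\log(x\sqrt n)+O(1)\right).$$

*Moreover, $B\sim C_\nu bx^{-\nu-1}$ as $n,x\to\infty$.*

*(c) For all $n\ge1$, $p_{n,\nu}(x)\asymp g(x)+b(1+|x|)^{-\nu-1}$. For $n<n_0$, $|\partial_\nu\log p_{n,\nu}(x)|\lesssim\log(2+|x|)$.*

*Proof:* See Appendix A. ∎

Let $S=\partial_\nu\log p_{n,\nu}(X)$ with $X\sim p_{n,\nu}$. Then $I_n(\nu)=\mathsf E S^2$ is the Fisher information about $\nu$ in one increment when $\varphi_0$ and $v$ are known. Large jumps make $S$ negative, which the next lemma records.

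**Lemma 2.** *For all $n\ge1$, $\mathsf ES=0$ and $S=U-V$, where $V\ge0$ and*

$$\mathsf EV\lesssim a\ell,\qquad\mathsf EU^j\lesssim w,\qquad\mathsf ES^j\lesssim n^{-2}+a\ell^j\qquad(j=2,4).$$

**Theorem 1.** *For fixed $\nu>2$, as $n\to\infty$,*

$$I_n(\nu)\sim\begin{cases}\dfrac{\Gamma(\frac{\nu+1}2)}{2\nu\sqrt\pi\,\Gamma(\frac\nu2)}\;n^{1-\nu/2}(\log n)^{2-\nu/2},&2<\nu<6,\\[3mm]\dfrac{3}{2(\nu-4)^4}\;n^{-2},&\nu\ge6 .\end{cases}$$

*Proof of Lemma 2 and Theorem 1:* See Appendix B. ∎

The last lemma identifies $d_n$ as a squared Hellinger distance. It also shows that a change of drift or scale cannot imitate a change of $\nu$.

**Lemma 3.** *For all $n\ge1$ and $\nu,\nu'\in\mathcal V$,*

$$h^2(p_{n,\nu},p_{n,\nu'})\lesssim d_n(\nu,\nu'),\qquad h^2(p_{n,\nu},g)\lesssim w_n(\nu).\tag{5}$$

*If $Q$ is the law of $m+sX'$, with $X'\sim p_{n,\nu'}$, $m\in\mathbb R$, and $s>0$, then*

$$h^2(p_{n,\nu},Q)\gtrsim d_n(\nu,\nu')+\min(1,m^2+\log^2s).\tag{6}$$

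*Proof:* See Appendix C. ∎

## IV. Limits of Estimation

### A. Lower Bound

**Theorem 2.** *Let $\boldsymbol\theta=(\varphi_0,v,\nu)$ and $\boldsymbol\theta'=(\varphi_0,v,\nu')$ lie in $\Theta$, and let $\delta=|\nu-\nu'|$. For every missing pattern and every estimator $\tilde\nu$,*

$$\mathsf P_{\boldsymbol\theta}\left(|\tilde\nu-\nu|\ge\tfrac\delta2\right)+\mathsf P_{\boldsymbol\theta'}\left(|\tilde\nu-\nu'|\ge\tfrac\delta2\right)\ge\tfrac12e^{-CD(\nu,\nu')}.\tag{7}$$

*The same holds for estimators of $\sigma^2$, with $\delta$ replaced by $2v\delta/(\nu\nu')$. In addition, the law of the observed data is within total variation distance $C\sqrt{M(\nu)}$ of its law under a Gaussian random walk with the same drift and variance.*

*Proof:* By Lemma 1(c), the affinity of the two laws of $\Delta_i$ is at least $c$. By (5), it is also at least $1-Cd_{n_i}$. Hence it is at least $e^{-Cd_{n_i}}$. Multiply over $i$, and apply the testing inequality to the test that selects the value nearer to the estimate. For $\sigma^2$, use $\sigma^2=v(1-2/\nu)$. The last claim follows from (5), because $h^2$ is subadditive over independent observations. ∎

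### B. Optimality of the ML Estimator

**Theorem 3.** *There is $N_0$, depending only on $\mathcal V$, such that for every pattern with $N\ge N_0$, every $\boldsymbol\theta\in\Theta$, and every $x\ge0$,*

$$\mathsf P_{\boldsymbol\theta}\left(D(\nu,\hat\nu)\ge x\right)\le Ce^{-cx},\qquad\mathsf P_{\boldsymbol\theta}\left(\sqrt N\,|\log(\hat v/v)|\ge x\right)\le Ce^{-cx}.\tag{8}$$

*Moreover, $\mathsf E_{\boldsymbol\theta}[l(\hat{\boldsymbol\theta})-l(\boldsymbol\theta)]\le C$.*

*Proof:* See Appendix D. ∎

The two theorems match. No estimator separates two values at divergence $x$ with both error probabilities below $\frac14e^{-Cx}$. The ML estimator excludes all values at divergence $x$ or more, except with probability $Ce^{-cx}$. The spans may be arbitrarily unequal.

**Corollary 1.** *Fix $\boldsymbol\theta$ with $\nu<\nu_+$, and a sequence of patterns. If $M(\nu)\to\infty$, the ML estimators of $\nu$ and $\sigma^2$ are consistent at $\boldsymbol\theta$. Otherwise, for each $\nu'\in(\nu,\nu_+]$, no estimator of $\nu$ or of $\sigma^2$ is consistent at both $\boldsymbol\theta$ and $(\varphi_0,v,\nu')$.*

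*Proof:* By (3), $D(\nu,\nu')\gtrsim(\nu-\nu')^2M(\nu)$ for all $\nu'$, and $D(\nu,\nu')\lesssim M(\nu)$ for $\nu'>\nu$. Also $M\le2N$. Apply Theorems 2 and 3. ∎

### C. Particular Cases

We consider equal spacing, $n_i=n=T/N$, and random deletion. In the latter, each of $y_1,\dots,y_{T-1}$ is kept independently with probability $q$, where $qT\to\infty$. Constants in this subsection may depend on $\nu$.

**Corollary 2.** *As $T\to\infty$, consistent estimation in the sense of Corollary 1 is possible if and only if the condition below holds.*

| Pattern | Degrees of freedom | Condition |
|---|---|---|
| Equal spacing | $2<\nu<6$ | $N\gg T^{1-2/\nu}\log T$ |
| Equal spacing | $\nu\ge6$ | $N\gg T^{2/3}$ |
| Random deletion | $2<\nu<4$ | $qT\gg T^{1-2/\nu}\log T$ |
| Random deletion | $\nu\ge4$ | $qT\gg T^{1/2}$ |

*The condition for equal spacing is sufficient for every pattern.*

*Proof:* For equal spacing, $M=Tn^{-3}+T(n\ell_n)^{-\nu/2}$, which gives the first two rows. In any pattern, at least half of the spans are at most $2T/N$. Since $w_n$ decreases in $n$ and $w_{2n}\asymp w_n$,

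$$M\gtrsim Nw_{\lceil T/N\rceil}.\tag{9}$$

This proves the last claim.

Under random deletion, the expected number of spans of length $n<T$ is at most $(Tq^2+2q)(1-q)^{n-1}$. Therefore

$$\mathsf EM\lesssim1+Tq^2\sum_{n\ge1}(1-q)^{n-1}w_n\lesssim\begin{cases}1+qT\,w_{\lceil1/q\rceil},&\nu<4,\\1+Tq^2,&\nu\ge4.\end{cases}$$

Here $w_n$ is regularly varying with index $1-\nu/2>-1$ in the first case, and summable in the second. If the stated condition fails, $M$ is bounded in probability along a subsequence, and (7) rules out consistency.

If the condition holds, then $M\to\infty$ in probability. For $\nu<4$, use (9) and $N/(qT)\to1$. For $\nu\ge4$, note that $M$ is at least the number of fully observed pairs $(y_{2j-1},y_{2j})$ with $2j<T$. This count is binomial with mean of order $Tq^2$. ∎

For $\nu=2.5$, the value simulated in [1], both thresholds equal $T^{1/5}\log T$. For lighter tails, random deletion is less harmful than equal spacing because it leaves some adjacent pairs.

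Above the threshold for equal spacing, and with $n\to\infty$, the optimal error for $\nu$ has order

$$\delta_T=(NI_n(\nu))^{-1/2}\asymp\begin{cases}T^{-1/2}n^{\nu/4}(\log n)^{\nu/4-1},&\nu<6,\\T^{-1/2}n^{3/2},&\nu\ge6.\end{cases}$$

Indeed, (3) gives $D(\nu,\nu+\delta_T)\lesssim1$. It also gives $D(\nu,\nu\pm x\delta_T)\gtrsim x^2$ for fixed $x$ and large $T$, where for $\nu<6$ we use $\delta_T\ell_n\to0$. Theorems 2 and 3 then apply.

## V. Speed of Convergence

We now ask how fast the recursion of [1] can approach the ML estimate. Its latent variables are the missing values and weights $\tau_t\sim\mathrm{Gamma}(\nu/2,\nu/2)$, with $\varepsilon_t\mid\tau_t\sim\mathcal N(0,\sigma^2/\tau_t)$. Let $Q(\cdot\mid\boldsymbol\theta)$ be the expected complete data log-likelihood, which is finite for $\nu>2$ [1, Lemma 4]. Replacing the simulation step by the expectation it approximates gives

$$\hat Q_k=(1-\gamma^{(k)})\hat Q_{k-1}+\gamma^{(k)}Q(\cdot\mid\boldsymbol\theta^{(k)}),\qquad\boldsymbol\theta^{(k+1)}=\arg\max_\Theta\hat Q_k,\tag{10}$$

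with $\gamma^{(1)}=1$ and $0<\gamma^{(k)}\le1$. Ordinary EM is the case $\gamma^{(k)}\equiv1$. Write $H_k=\sum_{j\le k}\gamma^{(j)}$.

**Theorem 4.** *Let $N\ge N_0$, let the data be generated under $\boldsymbol\theta\in\Theta$, and fix $\nu^{(1)}\in\mathcal V$.*

*(a) If $\varphi_0$ and $\sigma^2$ start at their Gaussian ML estimates, as recommended in [1], then*

$$\mathsf E(\nu^{(k+1)}-\nu^{(1)})^2\le CH_kN/T .$$

*(b) If $\varphi_0$ and $v$ start at their true values and $\nu^{(1)}\le\nu$, then*

$$\mathsf E(\nu^{(k+1)}-\nu^{(1)})^2\le CH_k\left(1+D(\nu^{(1)},\nu)\right)/T .$$

*Proof:* We adapt the ascent argument of [11]. The function $\hat Q_k$ is a function of $(\varphi_0,\sigma^2)$ plus a function of $\nu$. The latter is $T[\frac\nu2\log\frac\nu2-\log\Gamma(\frac\nu2)]$ plus a linear term, so its second derivative is at most $-cT$ on $\mathcal V$. Thus

$$\hat Q_k(\boldsymbol\theta^{(k+1)})-\hat Q_k(\boldsymbol\theta^{(k)})\ge cT(\nu^{(k+1)}-\nu^{(k)})^2 .$$

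For $k\ge2$, the same difference for $\hat Q_{k-1}$ is nonpositive. By Jensen's inequality, the difference for $Q(\cdot\mid\boldsymbol\theta^{(k)})$ is at most the difference for $l$. Hence (10) gives

$$cT(\nu^{(k+1)}-\nu^{(k)})^2\le\gamma^{(k)}\left[l(\boldsymbol\theta^{(k+1)})-l(\boldsymbol\theta^{(k)})\right].$$

By the Cauchy–Schwarz inequality,

$$(\nu^{(k+1)}-\nu^{(1)})^2\le CH_k\left[l(\hat{\boldsymbol\theta})-l(\boldsymbol\theta^{(1)})\right]/T .$$

In view of Theorem 3, it remains to bound $\mathsf E[l(\boldsymbol\theta)-l(\boldsymbol\theta^{(1)})]$.

In case (a), the Gaussian estimates are $\bar\varphi_0=\sum_i\Delta_i/T$ and $\bar\sigma^2=N^{-1}\sum_i(\Delta_i-n_i\bar\varphi_0)^2/n_i$. Since $g\lesssim p_{n,\nu}\lesssim1$ and $v^{(1)}\asymp\bar\sigma^2$,

$$l(\boldsymbol\theta)-l(\boldsymbol\theta^{(1)})\le CN+\tfrac N2\log(\bar\sigma^2/v).$$

The expectation is at most $CN$, because $\mathsf E\bar\sigma^2\le v$.

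In case (b), the expectation is a sum of relative entropies. Lemma 1(c) gives $p_{n,\nu}/p_{n,\nu^{(1)}}\le C$, and $u\log u-u+1\lesssim(\sqrt u-1)^2$ on $[0,C]$. By (5), the sum is $O(D(\nu^{(1)},\nu))$. ∎

Suppose the initial error $|\nu^{(1)}-\nu|$ is $\delta$. By (a), reducing the root mean square error to $\delta/2$ requires $H_k\ge c\delta^2T/N$. The schedule in [1] uses $K$ unit steps followed by $\gamma^{(k)}=1/(k-K)$, so $H_k\le K+1+\log k$. It therefore requires

$$k\ge\exp(c\delta^2T/N-K-1).$$

For example, with equal spans $n\asymp T^{1/4}$, the ML estimator is consistent for every $\nu\in\mathcal V$. For fixed $K$ and $\delta$, recursion (10) nevertheless needs $\exp(\Omega(T^{1/4}))$ iterations.

Part (b) limits the gain from other step sizes. With equal spans and fixed $\delta$, the start in (b) requires $k=\Omega(\min\{T,\,n^3,\,(n\ell_n)^{\nu^{(1)}/2}\})$ for every schedule allowed in (10).

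## VI. Conclusions

For the Student's $t$ random walk with $\nu$ in a compact subinterval of $(2,\infty)$, we have determined how accurately $\nu$ can be estimated under any missing pattern independent of the series. The ML criterion of [1] is optimal up to constants, and it is consistent up to the point where every method fails. Its computation by (10) becomes slow well before that point.

We have not shown that ML attains the constant in Theorem 1, nor proved an upper bound when $\varphi_1$ is unknown. Theorem 4 concerns exact E steps and does not cover the Monte Carlo noise of the Gibbs sampler.

## Appendix A: Proof for Lemma 1

### A. The Characteristic Function

Put $\omega=\sqrt{\nu-2}$. For $z>0$, the characteristic function of $p_{1,\nu}$ is [13]

$$\psi(z)=\frac{2(\omega z/2)^{\nu/2}K_{\nu/2}(\omega z)}{\Gamma(\nu/2)}=\frac{e^{-\omega z}}{\Gamma(\nu)}\int_0^\infty e^{-u}u^{\nu-1}\left(1+\frac{2\omega z}u\right)^{\frac{\nu-1}2}du.\tag{11}$$

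The second form follows from the integral for the Bessel function in [14, 10.32.8]. It extends $\psi$ continuously to the closed first quadrant and analytically to its interior. On this quadrant,

$$|\psi|+|\partial_\nu\psi|\lesssim(1+|z|)^Ce^{-\omega\operatorname{Re}z}.$$

In (12)–(16), each error term satisfies the same bound after one differentiation in $\nu$.

Let $\eta=(\nu_--2)/4$ and $r=\min(4,1+\nu/2+\eta)$. Then $2<r\le\nu-\eta$ and $n^{1-r/2}\lesssim\sqrt w$. For $|z|\le1$ in the quadrant,

$$\psi(z)=1-z^2/2+O(|z|^r),\tag{12}$$

$$\psi(z)=1-z^2/2+(3+\kappa)z^4/24+O(|z|^{9/2})\qquad(\nu\ge5).\tag{13}$$

To prove (12), expand $(1+\zeta)^{(\nu-1)/2}$ to degree $\lceil r\rceil-1$. On $\operatorname{Re}\zeta\ge0$, the remainder and its images under $\partial_\nu$ and $\zeta\partial_\zeta$ are $O(|\zeta|^r+|\zeta|^{\max(r,\nu/2)})$. Both exponents stay uniformly below $\nu$. The remainder is therefore integrable in (11), even with an additional factor $|\log u|$. The polynomial coefficients are identified on $z>0$ by the moments of $p_{1,\nu}$. The same argument with $9/2$ in place of $r$ gives (13).

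On the imaginary axis, the connection formula [14, 10.27.8] and the power series of $J_{\nu/2}$ give, for $0<u\le1$,

$$\operatorname{Im}\psi(iu)=-\frac{\pi(\omega u/2)^{\nu/2}J_{\nu/2}(\omega u)}{\Gamma(\nu/2)}=-\pi\lambda u^\nu\left(1+O(u^2)\right),\qquad\lambda=\frac{C_\nu}{\Gamma(\nu+1)}.\tag{14}$$

Let $\Psi(z)=\psi(z/\sqrt n)^n$. Fix $\eta'>0$ so small that $\sqrt w\,n^{4\eta'}\to0$ uniformly on $\mathcal V$. For $|z|\le2n^{\eta'}$, (12) yields

$$\Psi(z)=e^{-z^2/2}(1+\varrho(z)),\qquad\varrho(z)=O\left(\sqrt w\,(1+|z|)^4\right).\tag{15}$$

For $\nu\ge5$, (13) also gives $\partial_\nu\varrho=\kappa'z^4/(24n)+o(n^{-1})(1+|z|)^8$.

Finally, $\operatorname{Im}\Psi(iu)=|\Psi(iu)|\sin(n\arg\psi(iu/\sqrt n))$. By (14), the argument of the sine tends to zero uniformly for $u\le\ell$. Thus, uniformly on that range,

$$-\tfrac1\pi\operatorname{Im}\Psi(iu)=\lambda bu^\nu e^{u^2/2}(1+o(1)).\tag{16}$$

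### B. The Decomposition

We deform the Fourier inversion contour, as is classical for stable densities [12, Sec. XVII.6]. For $x\ge0$, put $\bar x=\min(x,\ell)$. In

$$p_{n,\nu}(x)=\frac1\pi\operatorname{Re}\int_0^\infty e^{izx}\Psi(z)\,dz,$$

move the path so that it runs from $0$ to $i\bar x$ and then horizontally. The exponential decay of $\psi$ justifies this. We obtain $p_{n,\nu}=G+B$, where

$$G=\frac1\pi\operatorname{Re}\int_0^\infty e^{i(t+i\bar x)x}\Psi(t+i\bar x)\,dt,\qquad B=-\frac1\pi\int_0^{\bar x}e^{-ux}\operatorname{Im}\Psi(iu)\,du .$$

(a) For $t>n^{\eta'}$ and large $n$, the point $\zeta=(t+i\bar x)/\sqrt n$ satisfies $\operatorname{Im}\zeta\le\frac12\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta=o(1)$. At such points,

$$|\psi(\zeta)|\le e^{-c\min(|\zeta|^2,|\zeta|)}.$$

Near zero this follows from (12), and near infinity from (11). In between, it follows from continuity and $0<\psi<1$ on $(0,\infty)$. Hence $|\Psi|+|\partial_\nu\Psi|\lesssim ne^{-ct}$, and this part of the path contributes $O(n^{-2}e^{-\bar xx})$ to $G$ and $\partial_\nu G$.

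For $t\le n^{\eta'}$, use (15) at $z=t+i\bar x$. If $x\le\ell$, then $e^{izx-z^2/2}=e^{-x^2/2-t^2/2}$. Integrating in $t$ gives both statements about $R$, since the Gaussian average of $\operatorname{Re}(t+ix)^4$ is $x^4-6x^2+3$. If $x>\ell$, then $|e^{izx-z^2/2}|\le e^{-\ell x/2-t^2/2}$, which gives the remaining bound.

(b) By (16),

$$B=\lambda b\int_0^{\bar x}u^\nu e^{-ux+u^2/2}(1+o(1))\,du .$$

Differentiation in $\nu$ multiplies the integrand by $\log(u/\sqrt n)+O(1)$, which is negative for large $n$. The bounds for $x\le1$ follow at once. For $x\ge1$, substitute $u=t/x$. The new range $[0,x\bar x]$ contains $[0,1]$, and the exponential lies between $e^{-t}$ and $e^{-t/2}$. This gives the two displayed estimates. Dominated convergence gives $B\sim\lambda\Gamma(\nu+1)bx^{-\nu-1}$.

(c) For $n\ge n_0$, combine (a) and (b). Here $R=o(1)$ on $[0,\ell]$, while $e^{-\ell x/2}=o(bx^{-\nu-1})$ uniformly beyond $\ell$.

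For $n=1$, the explicit density gives $p\asymp(1+|x|)^{-\nu-1}$ and $|\partial_\nu p|\lesssim(1+|x|)^{-\nu-1}\log(2+|x|)$. These bounds survive a bounded number of convolutions. For the upper bounds, one of two summands must have magnitude at least half that of their sum. For the lower bound, restrict one summand to $[-1,1]$. ∎

## Appendix B: Proof for Lemma 2 and Theorem 1

### A. Proof for Lemma 2

Lemma 1 permits differentiation under the integral, so $\mathsf ES=0$. For $n<n_0$, take $V=0$ and use Lemma 1(c).

For $n\ge n_0$, write $p=p_{n,\nu}$ and let $x_0=\sqrt{\log(1/b)}$. Then $x_0\asymp\sqrt\ell$ and $g(x_0)\asymp\sqrt b$. Enlarging $n_0$, we may assume $1\le x_0\le\ell$. Define

$$V=-\frac{\partial_\nu B}p\,1_{\{|x|>x_0\}},\qquad U=\frac{\partial_\nu G}p+\frac{\partial_\nu B}p\,1_{\{|x|\le x_0\}} .$$

By Lemma 1, $V\ge0$, and for $j=1,2,4$,

$$\mathsf EV^j\lesssim\int_{x_0}^\infty bx^{-\nu-1}\log^j(x\sqrt n)\,dx\lesssim a\ell^j .$$

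The second term of $U$ is bounded in absolute value by $C\sqrt b\,\ell$, and its first absolute moment is $O(b\ell)$. Its second and fourth moments are therefore $O(b^{3/2}\ell^2)=O(a)$.

For the first term of $U$, we have $|\partial_\nu G/p|^jp\lesssim w^{j/2}(1+|x|)^{4j}g$ on $|x|\le\ell$. Elsewhere, $|\partial_\nu G/p|^jp\lesssim e^{-\ell|x|/2}$. Thus $\mathsf EU^j\lesssim w$ for $j=2,4$, and the bound on $\mathsf ES^j$ follows. ∎

### B. Proof for Theorem 1

Choose $\mathcal V$ to contain $\nu$. If $\nu<6$, then $\mathsf EU^2\lesssim w=o(a\ell^2)$. It suffices to evaluate

$$\mathsf EV^2=2\int_{x_0}^\infty\frac Bp\,B\left(\log(x\sqrt n)+O(1)\right)^2dx .$$

Let $x_1=\sqrt{(\nu-2)\log n}$, so that $g(x_1)\asymp b$, and fix a small $\epsilon>0$. We split the integral into three ranges.

- On $[x_0,(1-\epsilon)x_1]$, $B/p\to0$ uniformly, so the contribution is $o(a\ell^2)$.
- On $[(1-\epsilon)x_1,(1+\epsilon)x_1]$, the contribution is $O(\epsilon a\ell^2)$.
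- Beyond $(1+\epsilon)x_1$, $B/p\to1$ and $B\sim C_\nu bx^{-\nu-1}$ uniformly. The contribution is asymptotic to $C_\nu b(\log n)^2((1+\epsilon)x_1)^{-\nu}/(2\nu)$.

Letting $\epsilon\to0$ proves the first case.

If $\nu\ge6$, the preceding subsection gives $\int(\partial_\nu B)^2/p\lesssim a\ell^2=o(n^{-2})$. The ratio $g/p$ is bounded and tends to $1$ pointwise. Lemma 1(a) and dominated convergence yield

$$n^2I_n(\nu)\to\left(\frac{\kappa'}{24}\right)^2\int(x^4-6x^2+3)^2g\,dx=\frac{(\kappa')^2}{24}=\frac3{2(\nu-4)^4}.\qquad∎$$

## Appendix C: Proof for Lemma 3

### A. Upper Bounds

For $\nu<\nu'$, Minkowski's inequality and Lemma 2 give

$$h(p_{n,\nu},p_{n,\nu'})\lesssim\int_\nu^{\nu'}\sqrt{I_n(u)}\,du\lesssim\int_\nu^{\nu'}\left(\frac1n+\ell\sqrt{a_n(u)}\right)du\lesssim\sqrt{d_n(\nu,\nu')}.$$

The second bound in (5) is trivial for $n<n_0$. Otherwise, $(\sqrt p-\sqrt g)^2$ is at most a constant times $gR^2+B^2/g$ on $|x|\le x_0$, $gR^2+B$ on $x_0<|x|\le\ell$, and $p+g$ beyond $\ell$. These three integrals sum to $O(w+b^{3/2}+a)=O(w)$.

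### B. Lower Bound for Large $n$

Write $h=h(p_{n,\nu},Q)$, $d=d_n(\nu,\nu')$, $\delta=|\nu-\nu'|$, and $\zeta=|m|+|s-1|$. Since $d\lesssim1$, we may assume that $h$ is below a small constant. Note that $d\to0$ uniformly as $n\to\infty$.

*Drift and scale.* For $t\ge0$, let $F(t,\nu)=-\log\Psi(t)$. It increases in $t$, because $p_{n,\nu}$ is a Gaussian scale mixture. The innovations have a uniformly bounded moment of some order above two, so $\partial_tF\to t$ uniformly for bounded $t$ and $\nu\in\mathcal V$.

Characteristic functions differ by at most twice the total variation distance. By (5) and the triangle inequality,

$$\left|e^{imt-F(st,\nu')}-e^{-F(t,\nu')}\right|\lesssim h+\sqrt d\qquad(t\ge0).$$

Comparing moduli at $t=1$ bounds $|s-1|$. Comparing phases for $0\le t\le1$ then bounds $|m|$. We obtain

$$\zeta\lesssim h+\sqrt d,\tag{17}$$

so $\zeta$ is small.

*Large jumps.* Let $x_2=2\sqrt{\nu_+\ell}$ and $\bar P(\nu)=\int_{x_2}^\infty p_{n,\nu}$. On $x\ge x_2/2$, we have $|G|+|\partial_\nu G|=o(B)$. Lemma 1(b) therefore gives

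$$\bar P\asymp a,\qquad-\partial_\nu\bar P\asymp\ell a,\qquad|Q((x_2,\infty))-\bar P(\nu')|\lesssim\zeta a(\nu').$$

In particular, $-\partial_\nu\sqrt{\bar P}\asymp-\partial_\nu\sqrt a$. Comparing the square roots of the two probabilities of $(x_2,\infty)$ yields

$$\left|\sqrt{a(\nu)}-\sqrt{a(\nu')}\right|\lesssim h+\zeta\sqrt{a(\nu')}=h+o(1)\zeta.\tag{18}$$

*Kurtosis.* We claim that

$$\delta/n\lesssim h+o(1)\zeta.\tag{19}$$

If $\min(\nu,\nu')<5$, the left side of (18) is at least $c\delta n^{-3/4}\ell^{-5/4}$, and (19) follows.

Otherwise, put $\Lambda(s,\nu)=4F(s,\nu)-F(2s,\nu)$. Comparing the moduli of the characteristic functions at $t=1,2$ gives $|\Lambda(s,\nu')-\Lambda(1,\nu)|\lesssim h$. Moreover, $\partial_s\Lambda=o(1)$ near $s=1$. By (13), $\partial_\nu\Lambda(1,\nu)=\kappa'/(2n)+o(1/n)$, and $\kappa'\le-c$. These facts prove (19).

Combining (17)–(19) gives $\sqrt d\lesssim h+o(1)\sqrt d$. For all $n$ above a constant, it follows that $\sqrt d\lesssim h$ and then $\zeta\lesssim h$. This is (6).

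### C. Lower Bound for Bounded $n$

Fix one of the remaining values of $n$, for which $d\asymp\delta^2$. If (6) fails, there is a sequence of parameters along which

$$h/\min(1,\chi)\to0,\qquad\chi=|m|+|\log s|+\delta .$$

Pass to a subsequence on which $\nu$ and $\nu'$ converge. Since $h\to0$, the parameters $m$ and $\log s$ stay bounded, and we may assume that they converge too. The two limit laws coincide. Their means, variances, and tails show that $\chi\to0$.

Divide the difference of the characteristic functions by $\chi$ and pass to a further subsequence. We find a real vector $(\alpha_1,\alpha_2,\alpha_3)\ne0$ such that

$$i\alpha_1t\Psi+\alpha_2t\,\partial_t\Psi+\alpha_3\partial_\nu\Psi=0\qquad(t>0).$$

The imaginary part gives $\alpha_1=0$. As $t\to0$, we have $t\partial_t\Psi\sim-t^2$, while $\partial_\nu\Psi=o(t^2)$ by (12). Hence $\alpha_2=0$. Then $\partial_\nu\psi$ vanishes identically. This is impossible, because it is the Fourier transform of the nonzero integrable function $\partial_\nu p_{1,\nu}$. ∎

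## Appendix D: Proof for Theorem 3

We bound a fractional power of the likelihood ratio, following the approach of Ibragimov and Has'minskii [10]. Two further steps make the bound uniform over patterns. We replace maximization over drift and scale by integration, and we use only the positive part of the score for $\nu$.

By equivariance, assume that the true parameter is $(0,1,\nu_0)$. Write a candidate as $(\mu,s^2,\nu)$, with $\xi=\log s$. Let $Z(\mu,\xi,\nu)$ be its likelihood ratio against the truth. Expectations without a subscript are under the truth.

### A. From Maximization to Integration

By Lemma 1(c), $p_{n,\nu}(x)\lesssim(1+|x|)^{-3}$. The numbers $\Delta_i/n_i$ are almost surely distinct. For such data the likelihood is $O(s^{2N-3})$ as $s\to0$, uniformly in $\mu$ and $\nu$, with a constant depending on the data. It also vanishes as $s\to\infty$, and as $|\mu|\to\infty$ with $\xi$ bounded. Thus maximizers exist, both overall and for each fixed $\nu$.

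The mixture representation of the innovations gives

$$p_{n,\nu}(x)=\mathsf E_W\left[(2\pi W)^{-1/2}e^{-x^2/(2W)}\right],\qquad W=\frac1n\sum_{t=1}^n\frac{\nu-2}{\nu\tau_t}.$$

So $\log p_{n,\nu}$ is convex and decreasing as a function of $x^2$. Write its slope as $-\beta(x)/2$. By Jensen's inequality,

$$0<\beta(x)\le\beta(0)=\mathsf E_WW^{-3/2}\big/\mathsf E_WW^{-1/2}\le C .$$

Fix $\nu$, and let $(\mu_*,\xi_*)$ maximize $Z$. Let $x_i$ be the standardized residuals at this point and $\beta_i$ the corresponding slopes $\beta(x_i)$. The stationarity equations are $\sum\beta_i\sqrt{n_i}x_i=0$ and $\sum\beta_ix_i^2=N$. The tangent line inequality then gives

$$\log\frac{Z(\mu,\xi,\nu)}{Z(\mu_*,\xi_*,\nu)}\ge-N\left[\xi-\xi_*+\frac{e^{-2(\xi-\xi_*)}-1}2\right]-\frac{(\mu-\mu_*)^2}{2s^2}\sum_i\beta_in_i .$$

The right side is at least $-C$ on the set

$$\mathcal B_\nu=\left\{|\xi-\xi_*|\le N^{-1/2},\ |\mu-\mu_*|\le sT^{-1/2}\right\}.$$

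This set has mass $4$ under $d\Pi=\sqrt{TN}\,e^{-\xi}d\mu\,d\xi$. Therefore

$$\max_{\mu,\xi}Z(\mu,\xi,\nu)^{5/8}\lesssim\int_{\mathcal B_\nu}Z^{5/8}\,d\Pi.\tag{20}$$

### B. The Integrated Affinity

Let $A=\mathsf E\sqrt Z=\prod_iA_i$, where $A_i$ is the affinity for the $i$-th increment. Put $m_i=\sqrt{n_i}\mu$ and $f(x)=(1+|x|)^{-3/2}$. Then

$$A_i\lesssim s^{-1/2}\int f(x)\,f\!\left(\frac{x-m_i}s\right)dx .$$

Using $f\le1$, $f(x/s)\le\max(1,s)^{3/2}f(x)$, and $f*f\lesssim f$, we get

$$A_i\lesssim e^{-|\xi|/2},\qquad A_i\lesssim e^{|\xi|}(1+|m_i|)^{-3/2}.\tag{21}$$

A weighted geometric mean of these bounds gives $A_i\lesssim(1+|m_i|)^{-1/2}$. For bounded $m_i$ or $\xi$, use $A_i\le e^{-c\min(1,m_i^2+\xi^2)}$, which follows from (6). Together, these estimates give a constant $c_1>0$ with

$$A_i\le(1+n_i\mu^2)^{-c_1}e^{-c_1\min(\xi^2,|\xi|)}.\tag{22}$$

If every $n_i\le c_1T$, concavity of the logarithm gives $\prod_i(1+n_i\mu^2)^{-c_1}\le(1+c_1T\mu^2)^{-1}$. Otherwise, apply the second bound in (21) to a span longer than $c_1T$, and (22) to the others. In both cases,

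$$A\lesssim(1+\sqrt T|\mu|)^{-3/2}\exp\left(|\xi|-cN\min(\xi^2,|\xi|)\right).$$

Also, $A\le e^{-cD(\nu_0,\nu)}$ by (6). Write $A^{3/4}=A^{7/10}A^{1/20}$, and apply the first bound to the first factor and the second to the second. The resulting power $21/20$ in $\mu$ is integrable. For $N\ge N_0$ and $x'\ge0$, we obtain

$$\int_{\sqrt N|\xi|\ge x'}A^{3/4}\,d\Pi\lesssim e^{-cD(\nu_0,\nu)-cx'}.\tag{23}$$

### C. Intervals of Unit Divergence

Let $\mathcal I=[\nu_1,\nu_1+\delta]\subset\mathcal V$ satisfy $D(\nu_1,\nu_1+\delta)\le1$. Abbreviate $a_i=a_{n_i}$ and $\ell_i=\ell_{n_i}$. Call a span *short* if $\delta\ell_i\le1$, and *long* otherwise. By (3),

$$\delta^2\sum_in_i^{-2}+\delta^2\sum_{\rm short}a_i(\nu_1)\ell_i^2+\sum_{\rm long}a_i(\nu_1)\lesssim1.\tag{24}$$

For $\nu\in\mathcal I$, let $\Sigma=\partial_\nu\log Z=\sum_iS_i$. Let $\mathsf E_\nu$ denote expectation under the candidate parameter. Under it, the law of $\Sigma$ does not depend on $(\mu,\xi)$. Since $V_i\ge0$ and $\mathsf E_\nu U_i=\mathsf E_\nu V_i$,

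$$\Sigma\le Y+\sum_{\rm long}\mathsf E_\nu V_i,\qquad Y=\sum_{\rm short}S_i+\sum_{\rm long}(U_i-\mathsf E_\nu U_i).$$

The summands of $Y$ are independent and centered. By Lemma 2, (24), and $a_i(\nu)\le a_i(\nu_1)$, their second moments sum to $O(\delta^{-2})$ and their fourth moments to $O(\delta^{-4})$. Hence $\mathsf E_\nu Y^4\lesssim\delta^{-4}$. Furthermore,

$$\int_{\mathcal I}\sum_{\rm long}\mathsf E_\nu V_i\,d\nu\lesssim\sum_{\rm long}\int_{\mathcal I}\ell_ia_i(\nu)\,d\nu\lesssim\sum_{\rm long}a_i(\nu_1)\lesssim1 .$$

With $\Sigma_+=\max(\Sigma,0)$, we conclude that

$$\int_{\mathcal I}(\mathsf E_\nu\Sigma_+^4)^{1/4}\,d\nu\lesssim1.\tag{25}$$

For fixed $(\mu,\xi)$,

$$\sup_{\nu\in\mathcal I}Z^{5/8}\le Z(\mu,\xi,\nu_1)^{5/8}+\int_{\mathcal I}Z^{5/8}\Sigma_+\,d\nu .$$

Since $Z^{5/8}=Z^{1/4}(\sqrt Z)^{3/4}$, Hölder's inequality gives

$$\mathsf EZ^{5/8}\le A^{3/4},\qquad\mathsf E\left[Z^{5/8}\Sigma_+\right]\le(\mathsf E_\nu\Sigma_+^4)^{1/4}A^{3/4}.$$

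Integrating with respect to $\Pi$ and using (23) and (25),

$$\mathsf E\int_{\sqrt N|\xi|\ge x'}\sup_{\nu\in\mathcal I}Z^{5/8}\,d\Pi\lesssim\exp\left(-c\min_{\nu\in\mathcal I}D(\nu_0,\nu)-cx'\right).\tag{26}$$

### D. Summation

The function $D$ is continuous and is a sum of squared increments of monotone functions. Consequently,

$$D(\nu_1,\nu_3)\ge D(\nu_1,\nu_2)+D(\nu_2,\nu_3)\qquad(\nu_1\le\nu_2\le\nu_3).$$

The set $\{\nu:D(\nu_0,\nu)\ge x\}$ consists of at most one interval on each side of $\nu_0$. Starting from the end nearer to $\nu_0$, cut each into consecutive intervals of divergence one, with the last possibly shorter. On the $k$-th of these, $D(\nu_0,\nu)\ge x+k-1$. Summing (26) gives

$$\mathsf E\int_{\sqrt N|\xi|\ge x'}\ \sup_{\nu:\,D(\nu_0,\nu)\ge x}Z^{5/8}\,d\Pi\lesssim e^{-c(x+x')}.\tag{27}$$

At the ML estimator, $Z\ge1$. If $D(\nu_0,\hat\nu)\ge x$, then (20) shows that the integral in (27), with $x'=0$, is at least $c$. Markov's inequality gives the first bound in (8).

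If $\sqrt N|\hat\xi|\ge x'+1$, then $\mathcal B_{\hat\nu}\subset\{\sqrt N|\xi|\ge x'\}$. The same argument with $x=0$ gives the second bound, since $\log\hat v=2\hat\xi$.

Finally, (20) and (27) with $x=x'=0$ give $\mathsf E\sup_\Theta Z^{5/8}\le C$. Jensen's inequality yields $\mathsf E[l(\hat{\boldsymbol\theta})-l(\boldsymbol\theta)]\le C$. ∎

## References

[1] J. Liu, S. Kumar, and D. P. Palomar, "Parameter estimation of heavy-tailed AR model with missing data via stochastic EM," *IEEE Trans. Signal Process.*, vol. 67, no. 8, 2019. arXiv:1809.07203.

[2] R. Zhou, J. Liu, S. Kumar, and D. P. Palomar, "Student's t VAR modeling with missing data via stochastic EM and Gibbs sampling," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[3] C. Ley and A. Neven, "Efficient inference about the tail weight in multivariate Student t distributions," arXiv:1305.4792.

[4] H. Masuda, L. Mercuri, and Y. Uehara, "Quasi-likelihood analysis for Student-Lévy regression," arXiv:2306.16790.

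[5] C. Duval and M. Hoffmann, "Statistical inference across time scales," *Electron. J. Statist.*, vol. 5, 2011.

[6] C. Duval, "When is it no longer possible to estimate a compound Poisson process?" *Electron. J. Statist.*, vol. 8, 2014.

[7] S. G. Bobkov, G. P. Chistyakov, and F. Götze, "Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem," *Ann. Probab.*, vol. 41, no. 4, pp. 2479–2512, 2013.

[8] S. V. Nagaev, "Large deviations of sums of independent random variables," *Ann. Probab.*, vol. 7, no. 5, 1979.

[9] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[10] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[11] A. P. Dempster, N. M. Laird, and D. B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," *J. Roy. Statist. Soc. B*, vol. 39, no. 1, 1977.

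[12] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[13] R. E. Gaunt, "A simple proof of the characteristic function of Student's t-distribution," *Commun. Statist. Theory Methods*, vol. 50, 2021.

[14] F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark, Eds., *NIST Handbook of Mathematical Functions*. Cambridge Univ. Press, 2010.
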